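# Forecasting daily curves from a stationary record without mixing or spectral conditions: a frequency-wise approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forecasting of daily curves from a single record of $n$ days with $p$ observations per day. The record is assumed to be stationary from one observation to the next, to have variance at most one, and to be Gaussian or to satisfy a sub-exponential moment condition. No condition is placed on its spectrum or its rate of mixing. We construct a forecast whose mean squared error, discounted exponentially in the lead time, exceeds that of the best linear forecast from the last day by at most a multiple of $\log^{37}(np)/n$. If the daily curves follow a curve autoregression, with any kernel, the same bound holds for the undiscounted excess error over the next day. This rate is minimax up to the logarithmic factor. The construction combines (i) a reduction to one scalar regression per frequency with (ii) a deterministic bound on the leverage of the most recent day. The result is special to forecasting a series from its own past: with one stationary Gaussian covariate, the minimax excess error is at least of order $\min(1,p/n)$.

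## 1 Introduction

Electricity loads are recorded at short intervals but are usually forecast a day at a time. Cho, Goude, Brossat and Yao (2013) cut the de-trended French load into daily curves and regress each curve on its predecessor. With $p$ observations per day the regression kernel has $p^2$ entries, and the number $n$ of usable days may be smaller than $p$. They therefore assume that the cross-covariance of successive curves has finite rank, the *correlation dimension*, and reduce the model to a few scalar regressions. Their aim is a generic method that needs little knowledge of the process. They also move the cut from midnight to noon, which is possible because the curves are pieces of one record.

We ask how much knowledge is needed once every cut is used. If the record is stationary in the sampling index and has light tails, almost none is. For memory of one day and an exponentially discounted loss, an unknown covariance costs at most a power of $\log(np)$ divided by $n$. The process may be deterministic or non-ergodic, its correlation dimension may be $p$, and the optimal kernel may be arbitrarily large. Within the curve autoregressive model, knowing that the correlation dimension is one improves the minimax rate by at most a logarithmic factor.

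Our approach has two parts. First, a Fourier transform of the discounted future gives one scalar regression for each frequency. Orthogonal polynomials show that each regression has a nearly optimal filter whose transfer function grows at most exponentially away from that frequency. Second, we prove that such filters can be learned from any record of polynomially bounded size, although they may amplify some frequencies by a factor exponential in $p$. The second part is the main technical step.

The stationarity that we require is stronger than stationarity of the daily curves, and Section 4 shows that the weaker assumption does not suffice. Our logarithmic factor is far too large to be informative at practical sample sizes, and we make no claim about numerical performance.

Three lines of earlier work are close to this one.

In functional time series, Bosq (2000) and Aue et al. (2015) reduce dimension by principal components. Mas and Roche (2026) obtain minimax prediction rates for Hilbert–Schmidt autoregressions, and these rates depend on eigenvalue decay and on the regularity of the operator. Seo (2024) removes such conditions and proves convergence of the in-sample error, without a rate.

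For scalar series, Bhansali (1996) and Ing and Wei (2003) find the excess error of long autoregressions for a fixed horizon and a spectral density bounded away from zero and infinity. The bound of Ziemann et al. (2023) needs more nearly independent blocks than regressors, which here means $n\gtrsim p$. Györfi and Lugosi (2002) give consistent one-step forecasts of Gaussian processes. Avron et al. (2019) use leverage bounds to reconstruct signals with a prescribed spectrum.

In sequential prediction, Singer and Feder (1999), Vovk (2001) and Azoury and Warmuth (2001) bound the one-step regret by a log-determinant. General reductions for delayed responses multiply this regret by the delay (Weinberger and Ordentlich, 2002; Joulani et al., 2013), which here gives an excess error of order $p/n$ at best. We borrow the log-determinant argument and the last-step minimax principle of Forster (1999). We know of no earlier bound that is uniform over all spectra and only logarithmic in $p$.

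Section 2 gives the reduction to scalar problems. Section 3 defines the forecast and states the upper bounds. Lower bounds follow in Section 4, and Section 5 concludes. The Appendix contains the proofs.

## 2 Decomposing the forecast by frequency

Let $p\ge1$, $n\ge2$ and $N=np$. Day $i$ consists of the times $(i-1)p+1,\dots,ip$. We observe a real response $z_t$ and a regressor $x_t\in\mathbb R^d$ for $1\le t\le N$. The main case is $x_t=z_t$. The sequence $z_t$ continues beyond $N$ and grows at most polynomially. We write $\mathrm i$ for the imaginary unit, and $C,c$ for positive absolute constants whose values may change.

At each of the $T=N-p+1$ origins $t=p,\dots,N$, the target is the future curve $Y_t(u)=z_{t+u}$, $u\ge1$. With $\rho=e^{-1/p}$, errors are measured by
$$
\|Y\|_\rho^2=(1-\rho^2)\sum_{u\ge1}\rho^{2(u-1)}Y(u)^2 .
$$
The weights sum to one, and each of the first $p$ is at least $c/p$. Define
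$$
y_t(\omega)=\sum_{u\ge1}\rho^{u-1}e^{\mathrm i\omega(t+u)}z_{t+u},\qquad 0\le\omega\le2\pi .
$$
Given forecasts $\hat y_t(\omega)$ of these scalars, put
$$
\widehat Y_t(u)=\rho^{1-u}\,\mathrm{Re}\int_0^{2\pi}\hat y_t(\omega)e^{-\mathrm i\omega(t+u)}\frac{d\omega}{2\pi}.
$$
Bessel's inequality gives
$$
\|Y_t-\widehat Y_t\|_\rho^2\le(1-\rho^2)\int_0^{2\pi}|y_t(\omega)-\hat y_t(\omega)|^2\frac{d\omega}{2\pi}. \tag{1}
$$

A curve linear regression with kernel $\beta$ forecasts $Y_t(u)$ by
$$
(\beta X_t)(u)=\sum_{j=0}^{p-1}\beta(u,j)^\top x_{t-j}.
$$
Its transform is the output of the filter
$$
h_j(\omega)=e^{\mathrm i\omega j}\sum_{u\ge1}\rho^{u-1}e^{\mathrm i\omega u}\beta(u,j),\qquad 0\le j<p, \tag{2}
$$
applied to $e^{\mathrm i\omega t}x_t$. For such a forecast, Parseval's identity turns (1) into an equality. It is therefore enough to compete with the best filter at each frequency.

## 3 Regression on the previous day

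### 3.1 Scalar regression with an unobserved response

Fix $\omega$. In this subsection $z_t$ and $x_t$ stand for $e^{\mathrm i\omega t}z_t$ and $e^{\mathrm i\omega t}x_t$, so that $y_t=\sum_{u\ge1}\rho^{u-1}z_{t+u}$. For $h=(h_0,\dots,h_{p-1})$ with $h_j\in\mathbb C^d$, write $(h*x)_t=\sum_jh_j^\top x_{t-j}$.

Let $q=\lceil C_0\log N\rceil$, where $C_0$ is a sufficiently large absolute constant. We penalise the moments of the filter weights:
$$
\|h\|_*^2=e^{-2q}\sum_{k\ge0}\Big|\sum_{j=0}^{p-1}\Big(\frac j{qp}\Big)^kh_j\Big|^2 .
$$
This is a Hilbert norm. A filter with $\|h\|_*\le1$ satisfies $|\sum_jh_je^{\mathrm ij\theta}|\le e^{q(1+p|\theta|)}$.

None of the responses $y_s$ is known at time $t$, but all those with $s\le t$ are determined by the single unknown $y_t$. Indeed $y_s=y_{s,t}(y_t)$, where
$$
y_{s,t}(y)=\sum_{u=1}^{t-s}\rho^{u-1}z_{s+u}+\rho^{t-s}y .
$$
Define the penalised residual sum of squares and the *leverage* by
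$$
V_t(y)=\min_h\Big\{\sum_{s=p}^t|y_{s,t}(y)-(h*x)_s|^2+\|h\|_*^2\Big\},
$$
$$
\ell_t=\max\Big\{\Big|\sum_{s=p}^t\rho^{t-s}(h*x)_s\Big|^2:\ \sum_{s=p}^t|(h*x)_s|^2+\|h\|_*^2\le1\Big\}. \tag{3}
$$
By the Cauchy–Schwarz inequality, $\ell_t\le(1-\rho^2)^{-1}\le2p$.

Put $H_{p-1}=0$, $H_t=\max(\rho^2H_{t-1},\ell_t)$ and $\tau_t=H_t-\rho^2H_{t-1}$. The forecast $\hat y_t$ is defined recursively as the minimiser of the quadratic
$$
\Phi_t(y)=V_t(y)+\sum_{s=p}^t\tau_s|y_{s,t}(y)|^2-\sum_{s=p}^{t-1}|y_{s,t}(y)-\hat y_s|^2 .
$$
It uses only the data up to time $t$, and it is continuous in $\omega$. Let $\Lambda$ be the sum, over the $n$ days, of the largest $\ell_t$ in each day. Thus $\Lambda\le2N$.

**Proposition 1.** The forecasts $\hat y_t$ are well defined, and for every filter $h$,
$$
\sum_{t=p}^N|y_t-\hat y_t|^2\le\sum_{t=p}^N|y_t-(h*x)_t|^2+\|h\|_*^2+C\Lambda\max_{p\le t\le N}|y_t|^2 .
$$

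The next result improves the trivial bound on $\Lambda$ by a factor of nearly $n$. It involves no probability.

**Proposition 2.** If $|x_t|\le N^3$ for $1\le t\le N$, then $\Lambda\le Cdp\log^{35}N$.

When a stationary series is regressed on its own past, the penalty is harmless whatever the spectrum.

**Proposition 3.** Let $x_t=z_t$ be a complex random sequence such that $\mathbb E(z_s\bar z_t)$ depends only on $s-t$ and $\mathbb E|z_t|^2\le1$. There is a non-random filter $h$ with $\|h\|_*\le1$ and
$$
\mathbb E|y_t-(h*z)_t|^2\le\min_{h'}\mathbb E|y_t-(h'*z)_t|^2+1/n .
$$

### 3.2 Forecast errors

We return to the real record and take $x_t=z_t=Z_t$, where $\{Z_t\}$ is strictly stationary. Assume that, for some $\kappa\ge1$,
$$
(\mathbb E|\xi|^b)^{1/b}\le\kappa b\,(\mathbb E\xi^2)^{1/2}\quad\text{for all }b\ge2 \tag{4}
$$
and all finite linear combinations $\xi$ of the $Z_t$. Every Gaussian process satisfies (4) with $\kappa=1$. So does every linear process with centred i.i.d. sub-exponential innovations, with $\kappa$ depending only on the innovation law.

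Let $Y_t^*(u)$ be the orthogonal projection of $Z_{t+u}$ on the span of $Z_{t-p+1},\dots,Z_t$. This is the best linear forecast from the last day when the covariance is known.

The forecast $\widehat Y_t$ is a function $F_t(Z_1,\dots,Z_t)$ of the data. To forecast from the end of the record, we average over starting times, as in Han et al. (2023):
$$
\widehat Y=\frac1T\sum_{t=p}^NF_t(Z_{N-t+1},\dots,Z_N).
$$
The rule depends on $n$ and $p$ only.

**Theorem 1.** Let $\{Z_t\}$ be strictly stationary with $\mathbb EZ_t^2\le1$, and let (4) hold.

(i) We have
$$
\mathbb E\|Y_N-\widehat Y\|_\rho^2\le\mathbb E\|Y_N-Y_N^*\|_\rho^2+\frac{C\kappa^2\log^{37}N}{n}.
$$

(ii) Suppose also that the daily curves $D_i=(Z_{(i-1)p+1},\dots,Z_{ip})^\top$ satisfy
$$
D_i=BD_{i-1}+\varepsilon_i,\qquad\mathbb E(\varepsilon_i\mid D_{i-1},D_{i-2},\dots)=0, \tag{5}
$$
for some matrix $B$. Then
$$
\frac1p\sum_{u=1}^p\mathbb E\{\widehat Y(u)-Y_N^*(u)\}^2\le\frac{C\kappa^2\log^{37}N}{n}.
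$$

Without stationarity, or with covariates, a bound remains available against kernels of polynomial size. Put
$$
\mathcal M=(1-\rho^2)\int_0^{2\pi}\max_{p\le t\le N}|y_t(\omega)|^2\frac{d\omega}{2\pi}.
$$

**Theorem 2.** Let $z_t$ and $x_t$ be sequences as in Section 2, with $|x_t|\le N^3$ for $t\le N$. For every kernel with $\sup_u\sum_j|\beta(u,j)|^2\le N^{10}$,
$$
\frac1T\sum_{t=p}^N\|Y_t-\widehat Y_t\|_\rho^2\le\frac1T\sum_{t=p}^N\|Y_t-\beta X_t\|_\rho^2+\frac{C(1+d\mathcal M\log^{35}N)}{n}.
$$

We add four comments.

(a) Theorem 1 concerns the continuation of the observed record, not an independent copy. The spectral measure may have atoms, gaps or a singular continuous part.

(b) Model (5) is the curve linear regression of Cho et al. (2013), with the previous day as regressor. Part (ii) places no condition on the rank, size or smoothness of its kernel. It covers all centred stationary Gaussian autoregressions of order at most $p$ and variance at most one.

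(c) The benchmark in part (i) has $p$ free coefficients for each lead time. Nevertheless the excess error tends to zero whenever $\kappa$ is bounded and $\log^{37}(np)=o(n)$.

(d) In Theorem 2, $x_t$ may contain both the load and the next day's temperature. Appending $x_t\cos(2\pi kt/p)$ and $x_t\sin(2\pi kt/p)$ for $k\le k_0$ lets the kernel vary with the time of day, and multiplies $d$ by $2k_0+1$.

### 3.3 An illustration

The kernel in Theorem 1 cannot be replaced by one of polynomial size. Let $\{Z_t\}$ be Gaussian with uniform spectral distribution on $[-1/4,1/4]$. The root mean squared error of a filter $h$ at lead time $u$ is the $L_2$ distance between $\zeta^{-u}$ and $\sum_jh_j\zeta^j$, where $\zeta=e^{\mathrm i\theta}$ ranges over this arc.

Since $|\zeta^{-u}|\le2^u$ for $|\zeta-1|\le1/2$, the Taylor polynomial of $\zeta^{-u}$ of degree $p-1$ about $1$ has error at most $2^{u+1-p}$ on the arc. The first half of the next day can thus be forecast almost exactly.

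Now let $w$ be an infinitely differentiable probability density supported in $[-1/4,1/4]$. Then
$$
\int\Big(\zeta^{-u}-\sum_jh_j\zeta^j\Big)\zeta^uw(\theta)\,d\theta=1-\sum_jh_j\int e^{\mathrm i(u+j)\theta}w(\theta)\,d\theta .
$$
If the weights are bounded by a fixed power of $p$ and $u\ge p/4$, the right side tends to one as $p\to\infty$. The error of such a filter stays bounded away from zero. Proposition 3 is therefore essential to Theorem 1.

## 4 Lower bounds

Here a forecast $\check Y$ is any measurable function of the record up to time $N$. Its excess error over the next day is
$$
\mathcal E(\check Y)=\frac1p\sum_{u=1}^p\mathbb E\big\{\check Y(u)-\mathbb E(Z_{N+u}\mid\text{all observations up to time }N)\big\}^2 .
$$

**Theorem 3.** (i) For every forecast based on $Z_1,\dots,Z_N$, there is a centred stationary Gaussian autoregression of order one, with variance at most one, for which $\mathcal E\ge c/n$.

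(ii) Let $p\ge2$ and $n\ge4$. For every forecast based on $(Z_t,X_t)$, $1\le t\le N$, there is a centred stationary Gaussian process $\{(Z_t,X_t)\}$ in $\mathbb R^2$, with both variances at most one, for which
$$
\mathcal E\ge c\min(1,p/n).
$$
For this process, the conditional mean of the future of $Z$ given the whole past is a linear function of the last day.

Successive days of the processes in part (i) have correlation dimension one. Hence Theorem 1 is sharp up to its logarithmic factor, even on that small subclass.

Part (ii) shows that Theorem 1 has no counterpart for a regressor that joins two curves. Interleaving $Z_t$ and $X_t$ gives a scalar Gaussian record whose law has period two, with $2p$ observations per day. So stationarity of the daily curves cannot replace stationarity of the record.

## 5 Conclusions

For a stationary record satisfying (4), curve regression on the previous day can be learned at the parametric rate, up to logarithms, in the discounted loss. Under the curve autoregressive model the same is true for the next day's error. Neither dimension reduction nor mixing is needed. A covariate changes the problem, since it can force an excess error of order $\min(1,p/n)$ unless the model is restricted, for example through the size of the kernel.

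We have not determined the right power of the logarithm, or whether the dependence on $p$ can be removed altogether. For the undiscounted error over the next day, our guarantee requires model (5).

## Appendix: Proofs

The constant $C_0$ is chosen so large that $q$ exceeds any absolute constant met below, $e^q\ge N^{10}$ and $2^q\ge Cq^7N$. Within the proofs, $C$ and $c$ do not depend on $C_0$ until $q$ is replaced by $\log N$. For a sequence $f$ we write $\tilde f(\theta)=\sum_sf_se^{\mathrm is\theta}$ and $\|f\|_I^2=\sum_{s\in I}|f_s|^2$.

### A.1 Proof of Proposition 1

The function $V_t(y)$ is the squared distance from a vector, affine in $y$, to the subspace $\{((h*x)_{p\le s\le t},h)\}$. It is therefore a quadratic in which $|y|^2$ has coefficient $\sum_{s=p}^t\rho^{2(t-s)}-\ell_t$. Since $\sum_{s\le t}\tau_s\rho^{2(t-s)}=H_t$, the coefficient of $|y|^2$ in $\Phi_t$ is $1-\ell_t+H_t\ge1$. Thus $\hat y_t$ is well defined.

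We claim that $\Phi_t(y)\ge|y-\hat y_t|^2$ for all $y$. As the leading coefficient is at least one, it suffices to show that $\Phi_t\ge0$. This is clear for $t=p$. For $t>p$ put $y'=z_t+\rho y$. Then $V_t(y)\ge V_{t-1}(y')$ and $\tau_t\ge0$, so by induction
$$
\Phi_t(y)\ge\Phi_{t-1}(y')-|y'-\hat y_{t-1}|^2\ge0 .
$$

Taking $t=N$ and $y=y_N$ gives
$$
\sum_t|y_t-\hat y_t|^2\le V_N(y_N)+\sum_t\tau_t|y_t|^2 .
$$
Finally, $\sum_t\tau_t\le(1-\rho^2)\sum_tH_t+H_N$ and $H_t=\max_{s\le t}\rho^{2(t-s)}\ell_s$. Grouping $s$ and $t$ by days, and using $\rho^{2p}=e^{-2}$ and $1-\rho^2\le2/p$, gives $\sum_t\tau_t\le C\Lambda$. ∎

### A.2 Proof of Proposition 2

We smooth the output $h*x$ at successively coarser scales. At each scale the outputs lie near a space of small dimension, which limits their one-step growth (Lemma 1). This in turn limits their growth over all later times (Lemma 2), so that the next smoothing step is unaffected by the future outside a short margin.

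Set $x_t=0$ outside $1\le t\le N$. This does not change $\ell_t$, and it gives $\|x\|_2\le e^q$. Let $K=q^7$. Let $J$ be the largest integer with $2^J\le\max\{1,p/(8q)\}$, so that $J<q$ and $2^J\ge p/(16q)$. At scale $j$ we always write $g=2^j$.

**Smoothing filters.** For $0\le j<J$ define the even sequence $\chi_j$ by
$$
\tilde\chi_j(\theta)=\exp\big[-\{2g\sin(\theta/2)\}^{2q}\big].
$$
This function is entire and $2\pi$-periodic, and it lies in $(0,1]$ for real $\theta$. We need the bounds
$$
|\chi_j(s)|\le Cg^{-1}e^{-|s|/(8qg)},\qquad\|\chi_j\|_1\le Cq,\qquad\Big|\sum_s\chi_j(s)\rho^{-s}-1\Big|\le e^{-q}. \tag{6}
$$

To prove the first, let $|\mathrm{Im}\,\theta|=1/(8qg)$, $|\mathrm{Re}\,\theta|\le\pi$ and $w=2g\sin(\theta/2)$. Then $|\mathrm{Im}\,w|\le1/(7q)$ and $|w|\ge2g|\mathrm{Re}\,\theta|/\pi$. If $|w|\ge1$, the argument of $w^{2q}$ is at most $1/3$ in modulus. Hence $\mathrm{Re}\,w^{2q}\ge(|w|^2-3)/2$ in all cases, and the integral of $|\tilde\chi_j|$ along this segment is at most $C/g$. Shifting the contour in the inversion formula gives the first bound, and the second follows. The sum in the third equals $\tilde\chi_j(-\mathrm i/p)$, and $2g\sinh\{1/(2p)\}\le1/8$.

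Let $\psi_0$ be the identity filter and $\psi_{j+1}=\chi_j*\psi_j$. If $2\pi/g\le|\theta|\le\pi$, then $\tilde\psi_j(\theta)\le\exp(-4^q)$. Therefore, for $0\le j\le J$,
$$
\sup_{|\theta|\le\pi}\tilde\psi_j(\theta)e^{Mp|\theta|}\le e^{2\pi Mp/g}\qquad(0\le M\le20K). \tag{7}
$$

**One-step growth.** Let $\mathcal A(M)$ be the set of finitely supported $\mathbb C^d$-valued filters with
$$
\Big|\sum_ss^kh_s\Big|\le e^{2q}(Mp)^k\quad\text{for all }k\ge0 .
$$
This set is absolutely convex. By the binomial theorem, a delay of at most $M'p$ maps it into $\mathcal A(M+M')$. Also, $\|h\|_*\le1$ implies $e^qh\in\mathcal A(q)$. For $s\ge2Kp$ put
$$
\lambda_j(s)=\sup\Big\{|U_s|:\ U=\psi_j*h*x,\ h\in\mathcal A(2K),\ \sum_{k\ge1:\ s-kg\ge2Kp}|U_{s-kg}|^2\le1\Big\}.
$$

**Lemma 1.** For $0\le j\le J$,
$$
\sum_{i\ge3K}\ \max_{s\in\text{day }i}\log\{1+\lambda_j(s)^2\}\le CdK^2p/g .
$$

*Proof.* Define $\bar\lambda(s)$ like $\lambda_j(s)$, but with $\mathcal A(3K)$ and with the lower limit $(2K+2)p$. Delaying $h$ by $s'-s$ shows that $\lambda_j(s)\le\bar\lambda(s')$ whenever $s$ is in day $i\ge3K$ and $s'$ is in day $i+1$. The sum in the lemma is thus at most
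$$
p^{-1}\sum_{s\ge(2K+2)p}\log\{1+\bar\lambda(s)^2\}. \tag{8}
$$

For $h\in\mathcal A(3K)$, Taylor expansion of $\tilde h$ gives $\psi_j*h*x=\sum_{k\ge0}c_k^\top U^{(k)}$. Here
$$
c_k=\frac{\sum_ss^kh_s}{2e^{2q}(6Kp)^k},\qquad\tilde U^{(k)}(\theta)=2e^{2q}\frac{(6\mathrm iKp\theta)^k}{k!}\tilde\psi_j(\theta)\tilde x(\theta)\quad(|\theta|\le\pi).
$$
We have $\sum_k|c_k|^2\le1$, and the $U^{(k)}$ do not depend on $h$. The inequality $v^k/k!\le e^{ev-k}$ for $v\ge0$ and (7) give $\|U^{(k)}\|_2\le e^{D-k}$ with $D=CKp/g$.

Let $v_s=(U_s^{(k)})_{k\ge0}\in\ell_2$. Fix a residue class modulo $g$, and let $G_s=I+\sum v_{s'}v_{s'}^*$, where the sum is over $s'$ in that class with $(2K+2)p\le s'<s$. For $s$ in the class,
$$
\bar\lambda(s)^2\le2v_s^*G_s^{-1}v_s,\qquad1+v_s^*G_s^{-1}v_s=\det G_{s+g}/\det G_s .
$$
By telescoping and Hadamard's inequality, the class contributes at most
$$
2d\sum_{k\ge0}\log(1+e^{2D-2k})\le CdD^2
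$$
to the sum in (8). There are $g$ classes, so (8) is at most $CdgD^2/p$. ∎

**Growth over many steps.** The next proof uses an auxiliary polynomial and a minimum modulus estimate, as in the convergence theory of Padé approximants (Pommerenke, 1973).

**Lemma 2.** Let $\gamma\ge1$, $1\le D\le2^q$, $\Delta=1/(16q^2)$ and $m=\lceil3\gamma/\Delta\rceil$. Let $(u_k)_{k>-m}$ satisfy $|u_k|\le1$ for $k\le0$ and $|u_k|\le e^D$ for $k\ge1$. Suppose that, for every $b=(b_0,\dots,b_{m-1})$ with $\|b\|_1\le1$ and every $1\le l\le3D/\Delta$,
$$
\sum_{k=1}^{l-1}|(b*u)_k|^2\le1\quad\Longrightarrow\quad1+|(b*u)_l|^2\le e^\gamma . \tag{9}
$$
Then $|u_k|\le\exp\{q^3\gamma+k/(16q)\}$ for all $k\ge1$.

*Proof.* Suppose that $|u_k|\le e^{v+\alpha k}$ for all $k\ge1$, where $1\le v\le D$ and $0\le\alpha\le1/2$. We show that
$$
|u_k|\le\exp\{v/2+v_*+(\alpha+\Delta)k\},\qquad v_*=Cm\log q . \tag{10}
$$

Let $S=\lceil2v/\Delta\rceil\le3v/\Delta$, and let $\mathsf H$ be the $S\times m$ matrix of the map $b\mapsto((b*u)_k)_{1\le k\le S}$. Add its rows one at a time. Since $m\|b\|_2^2\le1$ implies $\|b\|_1\le1$, condition (9) shows that each row multiplies $\det(mI+\mathsf H^*\mathsf H)$ by at most $e^\gamma$. The smallest eigenvalue of $\mathsf H^*\mathsf H$ is therefore at most $me^{\gamma S/m}\le me^v$. So there is a $b$ with $\|b\|_1=1$ and $\|\mathsf Hb\|_2\le\sqrt m\,e^{v/2}$.

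Put $P(\zeta)=\sum_kb_k\zeta^k$ and $F(\zeta)=\sum_{k\ge1}u_k\zeta^k$. The $k$-th coefficient of $PF$ is at most $\sqrt m\,e^{v/2}+1$ in modulus for $k\le S$, and at most $e^{v+\alpha k}$ for $k>S$. Since $\Delta S/2\ge v$,
$$
|P(\zeta)F(\zeta)|\le6\Delta^{-1}\sqrt m\,e^{v/2}\qquad\text{for }|\zeta|\le e^{-\alpha-\Delta/2}.
$$

Write $P(\zeta)=a\prod_l(\zeta-w_l)$, so that $|a|\prod_l(1+|w_l|)\ge\|b\|_1=1$. The interval $[e^{-\alpha-\Delta},e^{-\alpha-\Delta/2}]$ has length at least $c\Delta$. For every $w$, the average over $r$ in this interval of
$$
\log\frac{\big|r-|w|\big|}{1+|w|}
$$
is at least $\log(c\Delta)$. Hence the interval contains an $r$ with $|P|\ge(c\Delta)^m$ on the circle $|\zeta|=r$. Cauchy's inequality for $F$ on that circle gives (10).

We have $1+2v_*\le q^3\gamma$. If $D\le2v_*$ there is nothing to prove. Otherwise apply (10) $q$ times, starting from $v=D$ and $\alpha=0$. The successive values of $v$ stay in $[2v_*,D]$, and we end with $v\le1+2v_*$ and $\alpha=1/(16q)$. ∎

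**Bounding the leverage.** Fix $t\le N$ in a day $i\ge5K$, and put
$$
\gamma_j=\max_{|s-t|\le Kp}\log\{1+\lambda_j(s)^2\}.
$$
We shall prove that
$$
\ell_t\le Cq^{13}\sum_{j=0}^J2^j\gamma_j+N^{-1}. \tag{11}
$$
This suffices. The earlier days contribute at most $10Kp$ to $\Lambda$. By Lemma 1, the daily maxima of $2^j\gamma_j$ sum to at most $CdK^3p$. Hence $\Lambda\le Cdq^{14}K^3p=Cdq^{35}p$.

Since $\ell_t\le2p$, we may assume that $2^j\gamma_j\le p$ for every $j$. Take $h$ feasible in (3), and let $W^j=\psi_j*h*x$. By (7),
$$
|W_s^j|\le e^{D_j}\quad\text{for all }s,\qquad D_j=9qp/g . \tag{12}
$$
Define nested intervals $I_j=[a_j,e_j]$ by
$$
a_j=p+jq^3p,\qquad e_0=t,\qquad e_{j+1}=e_j-d_j,\qquad d_j=\lceil q^5g(1+\gamma_j)\rceil .
$$
As $d_j\le3q^5p$, we have $a_j\le Kp/4$ and $t-e_j\le Kp/4$.

*Step 1: smoothing preserves the norm.* We show by induction that $\|W^j\|_{I_j}\le1+j/q\le2$, and that for $j<J$,
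$$
\big|W_s^{j+1}-\{\chi_j*(W^j1_{I_j})\}_s\big|\le e^{-q}\qquad(s\in I_{j+1}). \tag{13}
$$
The norm bound holds for $j=0$ by (3). Assume it for some $j<J$.

For each $s_0\in(e_j-g,e_j]$, we apply Lemma 2 to $u_k=W^j_{s_0+kg}/2$, with $\gamma=1+\gamma_j$ and $D=D_j$. To check (9), note that $mg\le Kp$. Hence $(b*u)_k=U_{s_0+kg}$, where $U=\psi_j*h'*x$ for some $h'\in\mathcal A(2K)$. By Young's inequality and the induction hypothesis, the squares $|(b*u)_k|^2$ with $k\le0$ and $s_0+kg\ge2Kp$ sum to at most one. The premise of (9) then gives
$$
|(b*u)_l|\le\sqrt2\,\lambda_j(s_0+lg).
$$
Since $lg\le Cq^3p$, the time $s_0+lg$ is within $Kp$ of $t$, and (9) follows. Lemma 2 yields
$$
|W_s^j|\le C\exp\{q^3(1+\gamma_j)+(s-e_j)/(16qg)\}\qquad(s>e_j).
$$

By (6), the times after $e_j$ contribute at most $Cq\exp\{q^3(1+\gamma_j)-d_j/(8qg)\}$ to $\chi_j*W^j$ at any point of $I_{j+1}$. By (6) and (12), the times before $a_j$ contribute at most $Cq\exp\{D_j-q^2p/(8g)\}$. Both bounds are below $e^{-q}/2$, which proves (13). As $|\tilde\chi_j|\le1$, we obtain
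$$
\|W^{j+1}\|_{I_{j+1}}\le\|W^j\|_{I_j}+\sqrt N\,e^{-q},
$$
which completes the induction.

*Step 2: the energy near the end of $I_j$.* Let $s\in I_j$ with $s\ge t-Kp$. Let $E_s$ be the sum of $|W^j_{s'}|^2$ over $s'\in I_j$ congruent to $s$ modulo $g$. The filter $h/(E_s+1/g)^{1/2}$ is admissible in the definition of $\lambda_j(s)$, so
$$
|W_s^j|^2\le(e^{\gamma_j}-1)(E_s+1/g).
$$
The $E_s$ sum to at most $4$ over the residue classes. Hence, for $g\le L\le Kp/2$,
$$
\|W^j\|^2_{(e_j-L,\,e_j]}\le\min\{4,\ 10(e^{\gamma_j}-1)L/g\}. \tag{14}
$$

*Step 3: telescoping.* Put $S_j=\sum_{s\in I_j}\rho^{t-s}W_s^j$. The quantity to be bounded in (3) is $|S_0|^2$. By (13), for $j<J$,
$$
S_{j+1}=\sum_{s\in I_j}w_sW_s^j+O(Ne^{-q}),\qquad w_s=\sum_{s'\in I_{j+1}}\chi_j(s'-s)\rho^{t-s'} .
$$
We always have $|w_s|\le Cq$. If $s\le e_j-2d_j$, then $|w_s-\rho^{t-s}|\le Ce^{-q}$, for three reasons.

- The sum over all $s'\in\mathbb Z$ is within $e^{-q}$ of $\rho^{t-s}$, by (6).
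- The terms with $s'>e_{j+1}$ total at most $Cq\,e^{-d_j/(16qg)}$, because $1/p\le1/(16qg)$.
- The terms with $s'<a_{j+1}$ total at most $Cq\,e^{-K}$.

Therefore
$$
|S_{j+1}-S_j|\le Cq\sqrt{d_j}\,\|W^j\|_{(e_j-2d_j,\,e_j]}+CNe^{-q}\le Cq^6\sqrt{g\gamma_j}+CNe^{-q}.
$$
The last step uses the first bound in (14) when $\gamma_j\ge1$, and the second when $\gamma_j<1$.

At the last scale, split $S_J$ at $e_J-qp$. Using (14) in the same way, together with $p\le16q2^J$, gives
$$
|S_J|\le\sqrt{2p}\,\|W^J\|_{(e_J-qp,\,e_J]}+CNe^{-q}\le Cq^2\sqrt{2^J\gamma_J}+CNe^{-q}.
$$
Summing these $J+1\le q$ bounds and applying the Cauchy–Schwarz inequality proves (11). ∎

### A.3 Proof of Proposition 3

Let $\mu$ be the spectral measure on the unit circle, so that $\mathbb E|\sum_jc_jz_{t-j}|^2=\int|\sum_jc_j\zeta^j|^2d\mu$. The response $y_t$ corresponds to the function $1/(\zeta-\rho)$. Hence
$$
\mathbb E|y_t-(h*z)_t|^2=\int|A|^2d\nu,\qquad A(\zeta)=1-(\zeta-\rho)\sum_jh_j\zeta^j,\qquad d\nu=\frac{d\mu}{|\zeta-\rho|^2}.
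$$
As $h$ varies, $A$ runs through all polynomials of degree at most $p$ with $A(\rho)=1$.

Let $\sigma^2(\epsilon)$ be the minimum of $\int|A|^2d\nu_\epsilon$ over these polynomials, where $\nu_\epsilon=\nu+\epsilon\,d\theta/(2\pi)$. This function is concave, increasing and continuous on $[0,\infty)$, and $\sigma^2(\epsilon)\ge\sigma^2(0)+\epsilon/(p+1)$. Choose $\epsilon>0$ with $\sigma^2(\epsilon)=\sigma^2(0)+1/n$. The total mass $\mathsf m$ of $\nu_\epsilon$ is then at most $6p^2$. Let $A$ be the minimiser for $\nu_\epsilon$, and $h$ the corresponding filter. It has the required mean squared error, so it remains to bound $\|h\|_*$.

Let $\varphi_k$ be the orthonormal polynomials of $\nu_\epsilon$, and put $\varphi_k^*(\zeta)=\zeta^k\overline{\varphi_k(1/\bar\zeta)}$. We use the following standard facts (Simon, 2005, Sections 1.7 and 2.2).

- The polynomial $\varphi_k^*$ has no zeros in $|\zeta|\le1$, and $|\varphi_k|\le|\varphi_k^*|$ there.
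- $\int|\varphi_k^*(e^{\mathrm i\theta})|^{-2}d\theta/(2\pi)=\mathsf m$.
- $|\varphi_k^*(\rho)|^2=(1-\rho^2)\sum_{l\le k}\varphi_l(\rho)\overline{\varphi_l(\rho)}+\rho^2|\varphi_k(\rho)|^2$.

Expanding $A$ in the $\varphi_k$ gives
$$
\sum_{k\le p}|\varphi_k(\rho)|^2=\frac1{\sigma^2(\epsilon)}\le n,\qquad|A(\zeta)|^2\le\mathsf m\sum_{k\le p}|\varphi_k(\zeta)|^2 . \tag{15}
$$

Fix $k\le p$ and write $f=\varphi_k^*$, so that $|f(\rho)|^2\le n$. Let $P_\zeta$ be the Poisson kernel at $\zeta$, and take integrals over the circle with respect to $d\theta/(2\pi)$. The function $\log|f|$ is harmonic and $P_\rho\le4p$. Jensen's inequality therefore gives
$$
\int P_\rho\log^+|f|^2\le\log|f(\rho)|^2+\int P_\rho\log(1+|f|^{-2})\le\log n+\log(1+4p\mathsf m)\le C\log N .
$$

Now let $\theta\in\mathbb C$ with $\mathrm{Im}\,\theta\ge0$. Put $v=1/p+|\theta|$ and $\zeta=e^{-v+\mathrm i\,\mathrm{Re}\,\theta}$. Harnack's inequality gives
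$$
\sup\frac{P_\zeta}{P_\rho}\le\frac{4|1-\rho\zeta|^2}{(1-\rho^2)(1-|\zeta|^2)}\le Cpv,
$$
because $|1-\rho\zeta|\le2\min(1,v)$ and $1-|\zeta|^2\ge c\min(1,v)$. Thus $\log|f(\zeta)|^2\le Cpv\log N$.

For $0<r\le1$ and $|\xi|\le|w|$, direct expansion shows that $|r\xi-w|^2\ge r|\xi-w|^2$. Applying this to each zero $w$ of $f$ gives $|f(e^{\mathrm i\theta})|^2\le e^{pv}|f(\zeta)|^2$. Together with $|\varphi_k|\le|f|$ in the disc and reflection outside it, this yields
$$
|\varphi_k(e^{\mathrm i\theta})|\le\exp\{C(1+p|\theta|)\log N\}\qquad\text{for all }\theta\in\mathbb C .
$$

By (15), a bound of the same form holds for $A(e^{\mathrm i\theta})$. It then holds for $\tilde h(\theta)=\{1-A(e^{\mathrm i\theta})\}/(e^{\mathrm i\theta}-\rho)$, using the maximum principle in the disc $|\zeta-\rho|\le\rho/(2p)$. Write this bound as $e^{L(1+p|\theta|)}$ with $L=C\log N$. Cauchy's inequality on $|\theta|=k/(Lp)$ gives
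$$
\Big|\sum_jj^kh_j\Big|\le e^L(eLp)^k .
$$
For $C_0$ large we have $q\ge2eL$, and so $\|h\|_*^2\le2e^{2L-2q}\le1$. ∎

### A.4 Proofs of Theorems 1 and 2

*Theorem 1.* Fix $\omega$, and let $\sigma_\omega^2$ be the minimum in Proposition 3 for the sequence $e^{\mathrm i\omega t}Z_t$. Put $v_\omega=\mathbb E|y_t(\omega)|^2$. By Parseval's identity,
$$
(1-\rho^2)\int\sigma_\omega^2\frac{d\omega}{2\pi}\le\mathbb E\|Y_N-Y_N^*\|_\rho^2,\qquad(1-\rho^2)\int v_\omega\frac{d\omega}{2\pi}\le1 .
$$

Condition (4) extends to the real and imaginary parts of $y_t(\omega)$. Taking $b=4+\log N$ gives
$$
\big(\mathbb E\max_t|y_t(\omega)|^4\big)^{1/2}\le C\kappa^2v_\omega\log^2N .
$$
The event $\max_{t\le N}|Z_t|>N^3$ has probability at most $N^{-5}$. Use $\Lambda\le2N$ on this event and Proposition 2 on its complement. The Cauchy–Schwarz inequality then gives
$$
\mathbb E\big\{\Lambda\max_t|y_t(\omega)|^2\big\}\le C\kappa^2pv_\omega\log^{37}N .
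$$

Apply Proposition 1 with the filter of Proposition 3, and take expectations:
$$
\frac1T\sum_t\mathbb E|y_t(\omega)-\hat y_t(\omega)|^2\le\sigma_\omega^2+\frac1n+\frac1T+\frac{C\kappa^2pv_\omega\log^{37}N}{T}.
$$
Integrate over $\omega$, and use (1) and $T\ge N/2$. This proves the bound in (i) for $T^{-1}\sum_t\mathbb E\|Y_t-\widehat Y_t\|_\rho^2$. By convexity and strict stationarity, this average is at least $\mathbb E\|Y_N-\widehat Y\|_\rho^2$.

Under (5), the conditional mean of $D_{n+k}$ given the past is $B^kD_n$. So $Y_N^*$ is the conditional mean of $Y_N$, and the excess error in (i) equals $\mathbb E\|\widehat Y-Y_N^*\|_\rho^2$. Each of the first $p$ weights is at least $c/p$, which gives (ii). ∎

*Theorem 2.* Apply Propositions 1 and 2 to the filter (2), and integrate over $\omega$ using (1). We have $\|h\|_*^2\le2pe^{-2q}\sum_j|h_j|^2$. By Parseval's identity, the penalties therefore contribute at most $2pe^{-2q}N^{10}/T\le C/n$. The leverage term contributes at most $Cdp\mathcal M\log^{35}N/T$. ∎

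### A.5 Proof of Theorem 3

(i) Consider the autoregressions with coefficients $\alpha_1=\rho$ and $\alpha_2=\rho^{1+\delta}$, where $\delta=c_1/\sqrt n$, and with common innovation variance $1-\rho^2$. Their variances lie in $[1/(1+\delta),1]$. The Kullback–Leibler divergence between the laws $P_1$ and $P_2$ of the record is at most
$$
C\delta^2+\frac{N(\alpha_1-\alpha_2)^2}{2(1-\rho^2)}\le Cc_1^2 .
$$
For small $c_1$, their total variation distance is thus at most $1/4$. As $P_1(|Z_N|\ge1/2)>0.6$, we get $\int Z_N^2\min(dP_1,dP_2)\ge c$.

The two conditional means are $\alpha_1^uZ_N$ and $\alpha_2^uZ_N$. The two mean squared deviations of $\check Y(u)$ from them sum to at least
$$
\tfrac12(\alpha_1^u-\alpha_2^u)^2\int Z_N^2\min(dP_1,dP_2).
$$
Since $\alpha_1^u-\alpha_2^u\ge c\delta$ for $p/2\le u\le p$, averaging over $u$ proves (i).

(ii) Let $k=\lfloor\min(p/2,n/4)\rfloor$. For $1\le j\le k$ put $\omega_j=2\pi j/N$ and
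$$
s_j(t)=\xi_j\cos\omega_jt+\xi_j'\sin\omega_jt,
$$
with independent standard normal amplitudes. Define
$$
X_t=k^{-1/2}\sum_js_j(t),\qquad Z_t=\sum_j\vartheta_js_j(t)+\eta_t,\qquad|\vartheta_j|\le n^{-1/2}.
$$
Here $\eta$ is an independent stationary Gaussian autoregression of order one, with coefficient $\rho$ and variance $1/2$. Both variances are at most one.

Any $2k\le p$ consecutive values of $X$ determine all the amplitudes linearly, by a Vandermonde argument. The conditional mean of $Z_{N+u}$ is therefore the following linear function of the last day:
$$
\rho^uZ_N+f^\top\vartheta,\qquad f_j=s_j(N+u)-\rho^us_j(N).
$$
For $u\ge p/2$ we have $ck\le\mathbb E|f|^2\le4k$.

Give the $\vartheta_j$ independent prior densities proportional to $\cos^2(\pi\sqrt n\,\vartheta_j/2)$ on $[-n^{-1/2},n^{-1/2}]$. Each has Fisher information $\pi^2n$. Given $X$, the Fisher information of the record in the direction $f$ is
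$$
Q=2w_1^2+\frac2{1-\rho^2}\sum_{t=2}^N(w_t-\rho w_{t-1})^2,\qquad w_t=\sum_jf_js_j(t).
$$
The sinusoids are orthogonal over $1\le t\le N$, and $|1-\rho e^{\mathrm i\omega_j}|\le C/p$. Hence
$$
Q\le C(k+n)\sum_jf_j^2(\xi_j^2+\xi_j'^2),\qquad\mathbb EQ\le Cnk .
$$

By the van Trees inequality (Gill and Levit, 1995), the Bayes mean squared error of any estimator of $f^\top\vartheta$, given $X$, is at least $|f|^4/(Q+\pi^2n|f|^2)$. By the Cauchy–Schwarz inequality, the expectation of this bound is at least
$$
\frac{(\mathbb E|f|^2)^2}{\mathbb EQ+\pi^2n\,\mathbb E|f|^2}\ge\frac{ck}{n}.
$$
Averaging over $p/2\le u\le p$ shows that $\mathcal E\ge ck/n\ge c\min(1,p/n)$ for some $\vartheta$. ∎
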